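# Order Picking with Robotic Carts under Poisson Arrivals: How Bad Can Reoptimization Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Reoptimization (*Reopt*) computes a fastest picking plan whenever an order arrives. It is asymptotically optimal in several stochastic models, but its stable rates and its optimality under general Poisson arrivals have remained open. For a single picker with robotic carts, we show that *Reopt* can confine the picker to a corner forever, however ties between optimal plans are broken.

Consider single-item orders with picking time $s>0$ whose locations have a density bounded away from zero on the aisles. In every rectangular warehouse, *Reopt* loses stability at arrival rates of order $\ln(1/s)$ as $s\to0$, although a simple online policy is asymptotically optimal up to rate $1/s$. The same holds on every finite network with such demand along a dead-end street. For uniform demand in one aisle of unit length, the threshold is $(8+o(1))\ln(1/s)$. In that aisle, at any fixed load $\rho\in(0,1)$, the long-run ratio of *Reopt* to the optimum is almost surely $1+\rho-o(1)$ as the arrival rate grows. Random input thus approaches the worst-case ratio 2.

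With a corner depot, a ratio close to $1+\rho$ also occurs, with probability close to one, in two further settings. With $m$ equally likely locations per aisle and a large arrival rate, it persists for a time exponential in $m$. With zero picking times and any batching capacity, it persists forever for a suitable distribution of one- and two-item orders on countably many locations.

## 1 Introduction

Warehouses that serve online shops receive orders while picking is under way. A natural response is *reoptimization* (*Reopt*): at every arrival, compute a fastest way to finish the known orders and follow it. The policy needs no forecast, never waits deliberately, and can use any exact solver for the static problem.

Lorenz, Otto and Gendreau (2024a) analyzed *Reopt* for the *Online Order Batching, Sequencing, and Routing Problem* (OOBSRP) and found strong evidence in its favor. They left two questions about sustained operation open. Which Poisson arrival rates can *Reopt* keep up with? And is it almost surely (a.s.) asymptotically optimal at every rate?

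We address both questions for pickers with robotic carts. Section 1.1 discusses earlier work, and Section 1.2 summarizes the results.

### 1.1 Literature review

Three lines of research are relevant. The first concerns reoptimization in warehouses. Henn (2012) proved an asymptotic competitive ratio of at most 2 for a batching problem with prescribed routes. Lorenz et al. (2024a) showed that the ratio is exactly 2 for robotic carts. Their lower bound uses precisely timed orders that keep the picker walking back and forth, and this idea is our starting point.

Building on Jaillet and Wagner (2008), they also proved a.s. asymptotic optimality when the arrival times are order statistics of a fixed distribution with finite mean. For Poisson arrivals, they proved it *provided* that the queue grows sublinearly, and conjectured that the proviso holds at small rates. Lorenz et al. (2024b) report computational gains from revising batches in progress.

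The second line concerns online routing, where *Reopt* is known as REPLAN (Ausiello et al., 2001; Ascheuer et al., 2000). The closest result to ours is due to Hauptmeier et al. (2000). They construct dial-a-ride requests that do not overload the server but give REPLAN unbounded flow times. This construction is adversarial as well. It does not decide the Poisson case, in which arbitrarily long pauses in the arrivals give the server infinitely many chances to escape.

The third line concerns queues with a traveling server. There, many policies are stable at every load below one, whatever the travel speed. Examples are:

- tour-based policies in the plane (Bertsimas and van Ryzin, 1991; Pavone et al., 2011);
- the polling server on a circle (Kroese and Schmidt, 1992);
- the greedy server on a circle, as conjectured by Coffman and Gilbert (1987) and proved by Rolla and Sidoravicius (2017).

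Botros et al. (2023) note that executing only the beginning of each shortest tour may keep overlooking some tasks. Instability below full load is known in other systems, notably manufacturing networks (Kumar and Seidman, 1990).

To our knowledge, no earlier work proves that exact reoptimization of a route is unstable below full load under Poisson arrivals, or determines the order of its stable rates.

### 1.2 Contribution

Every result below holds for *every* non-anticipating way of choosing among optimal plans. The first three concern single-item orders with picking time $s>0$.

- **Stable rates.** If the locations have a density bounded away from zero, *Reopt* loses stability at rates of order $\ln(1/s)$ in every warehouse, while the picker's capacity is $1/s$ (Theorem 1). This extends to networks with demand along a dead end (Corollary 1). For uniform demand in one aisle, we find the leading constant (Theorem 2).
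- **Collapse at any load.** For uniform demand, a fixed load $\rho\in(0,1)$ and a large arrival rate $\lambda$, the picker is confined to a stretch of length $O(\sqrt{\ln\lambda/\lambda})$. The long-run ratio to the optimum is then $1+\rho-o(1)$, as if she did nothing until the last arrival. This holds a.s. in a single aisle, and with probability tending to one in any warehouse with a corner depot (Theorem 3).
- **Finitely many locations.** With a corner depot, $m$ equally likely locations per aisle and large $\lambda$, the collapse lasts for a time exponential in $m$, with probability close to one (Theorem 4).
- **Zero picking times.** This is the setting of the theorems of Lorenz et al. (2024a). For a corner depot and any batching capacity, we construct an order distribution on countably many locations with long-run ratio at least $2-\varepsilon$, with probability at least $1-\varepsilon$ (Theorem 5). So *Reopt* is not a.s. asymptotically optimal for all order distributions and Poisson rates.

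The mechanism is simple. Near a corner, an optimal plan first collects whatever lies behind the picker, so she advances only during pauses in the arrivals. The work just ahead of her accumulates faster than she can remove it during these pauses.

We do not treat pushcarts of finite capacity, and our results on *permanent* confinement use infinitely many locations. Nothing here contradicts the theorems of Lorenz et al. (2024a) or their conjecture on small rates.

Section 2 defines the problem, Section 3 contains the analysis, and Section 4 concludes. Three proofs are deferred to the Electronic Companion.

## 2 Problem description

The warehouse has $a\ge1$ equidistant vertical aisles of length $W$ and $b\ge2$ equidistant horizontal cross-aisles of length $L$. The outer aisles and cross-aisles form its boundary, and $L=0$ if $a=1$. Any point of an aisle may be a picking location. One picker starts at the depot and walks at unit speed. From any position, she can visit all picking locations by walking at most
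$$u=(a+1)W+2L$$
(Lorenz et al., 2024a, Lemma 1).

### 2.1 Offline problem with complete information

An order $o$ is a finite set of items, identified with their locations. Picking an item takes time $s\ge0$ and cannot be interrupted. Orders are collected in consecutive batches of at most $c$ orders, and no order is split between batches. A completed cart leaves on its own and is replaced at once.

Let $I(n)$ be an instance with $n$ orders and arrival times $R_1\le\dots\le R_n$. The objective is the time at which the last pick ends. Its minimum under complete information is $CIOPT(I(n))\ge R_n$.

An item is *pending* from its arrival until its pick begins. An order is *waiting* if all its items are pending, and *open* if some but not all are. Let $\mathcal M(o)$ be the length of a shortest walk through $o$ with free endpoints. The *work* of $o$ is
$$w(o)=s|o|+\mathcal M(o)/c .$$
Any set of waiting orders takes at least its total work to pick, because a batch requires at least as much walking as each of its orders.

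### 2.2 Online problem and the policy *Reopt*

Orders are independent copies of a random order $O$. They arrive according to an independent Poisson process of rate $\lambda$. The *load* is $\rho=\lambda\,\mathbb E[w(O)]$, and $I(n)$ consists of the first $n$ orders.

At each arrival, *Reopt* adopts a fastest plan for the known orders, starting from the current position. Started orders stay in the current batch, and a pick in progress is finished first. Ties may be broken using the history, the parameters and independent randomness, but not future arrivals. We write $\mathcal F_t$ for the history up to time $t$.

The remainder of an optimal plan is optimal, so the picker follows an optimal plan at every moment. Since $n$ is unknown to her, she acts until $R_n$ as she would on the infinite stream.

Let $Q_n$ be the number of unfinished orders at time $R_n$, and let
$$\Gamma_n=\frac{Reopt(I(n))}{CIOPT(I(n))}.$$
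We call *Reopt* *stable* if $Q_n/n\to0$ a.s. A set of orders is *abandoned* if *Reopt* starts only finitely many orders from it on the infinite stream.

For single-item orders, $c$ plays no role, $\rho=\lambda s$, and an optimal plan is a shortest walk through the pending locations. Hence
$$Reopt(I(n))\le R_n+sQ_n+u. \tag{1}$$
In this case $\limsup\Gamma_n\le1+\rho$ a.s., and stability implies $\Gamma_n\to1$ a.s.

A distribution of single-item orders is *$f$-spread*, for $f>0$, if every measurable subset of the aisles has probability at least $f$ times its length.

## 3 Probabilistic analysis of *Reopt* in OOBSRP

Section 3.1 develops the tools. Section 3.2 determines the order of the stable rates, Section 3.3 measures the loss at a fixed load, and Section 3.4 treats zero picking times. We repeatedly use the Chernoff bound
$$\mathbb P(\mathrm{Poisson}(\mu)\le\mu/2)\le e^{-\mu/8}. \tag{2}$$

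### 3.1 Properties of optimal plans

We begin with the benchmark. Its hypothesis holds for single-item orders with $C=u$.

**Lemma 1 (Cost of abandoned orders).** *Suppose that $\rho\le1$, and that every finite collection of possible orders can be picked, from any position with an empty cart, in its total work plus a constant $C$. Then an online policy finishes $I(n)$ at time $(1+o(1))R_n$ a.s. Moreover, a.s. on the event that a fixed set $A$ of orders is abandoned,*
$$\liminf_{n\to\infty}\Gamma_n\ge1+\lambda\,\mathbb E[w(O);\,O\in A].$$

*Proof.* Let wave $k$ consist of the orders arriving in $[(k-1)^2,k^2)$. Start it at time $k^2$ or at the end of the previous wave, whichever is later. The last wave has an index $K$ with $K^2=(1+o(1))R_n$. The work arriving before time $t$ is $H(t)=\rho t+o(t)$ a.s. As $\rho\le1$, the policy finishes by
$$\max_{k\le K}\{k^2+H(K^2)-H((k-1)^2)\}+KC\le K^2+o(K^2).$$
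Thus $CIOPT(I(n))=(1+o(1))R_n$. After $R_n$, *Reopt* still has to do the work of all but boundedly many of the orders in $A$. The strong law of large numbers completes the proof. ∎

Next we describe two kinds of *pocket*, which are places where optimal plans for single-item orders are rigid. Each point of a pocket has a *height*.

- **Dead end.** A segment $[0,\ell]$ is attached to the rest of the network only at $\ell$. The pocket is $[0,\eta]$, for any $\eta<\ell/2$. It is *guarded* if an order is pending at distance at least $\ell$ from $0$. In a single aisle, we take $\ell=W/2$ and $\eta=W/5$ unless stated otherwise.
- **Corner** ($a\ge2$). Let $\eta=\frac1{10}\min\{\frac L{a-1},\frac W{b-1}\}$ and $\omega=\frac{\eta}{a(b-1)}$. The pocket consists of the points within distance $\eta$ of a corner. Height is the distance to the corner, taken negative on the cross-aisle. The pocket is *guarded* if every aisle segment of length $\omega$ outside it contains a pending order.

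A guarded pocket stays guarded as long as the picker stays in it. A pocket becomes guarded once orders are pending in each of finitely many fixed segments outside it, which we call its *guard cells*.

**Lemma 2 (Retreat rule).** *Suppose that all orders have one item and that the picker is in a guarded pocket. She moves up only if no order is pending at or below her height in the pocket. She moves down only if an order is pending below her.*

*Proof.* See Electronic Companion A. ∎

The next lemma is a variant of the classical exponential bound on a ruin probability. In our applications, $Z_i$ measures a barrier of work in front of the picker. In cycle $i$, the barrier grows during $[\sigma_i,\theta_i]$ and is worn down during $[\theta_i,\sigma_{i+1}]$.

**Lemma 3 (Survival of a barrier).** *Let $\sigma_1\le\theta_1\le\sigma_2\le\cdots$ be stopping times, possibly infinite, and let $Z_0=0$. On $\{\theta_i<\infty\}$, let $Y_i\ge Z_{i-1}$ be $\mathcal F_{\theta_i}$-measurable, and let $Z_i=Y_i-B_i$ be $\mathcal F_{\sigma_{i+1}}$-measurable. Let $k>0$, $M\in(0,\infty]$ and $p+e^{-k}\le1/8$. Assume that, whenever the conditioning time is finite,*
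$$\mathbb P\big(\theta_i<\infty,\ Y_i<\min\{Z_{i-1}+k,M\}\mid\mathcal F_{\sigma_i}\big)\le p, \tag{3}$$
$$\mathbb E\big[e^{B_i}\mid\mathcal F_{\theta_i}\big]\le4. \tag{4}$$
*Then*
$$\mathbb P\big(\theta_i<\infty\text{ and }Z_i\le0\text{ for some }i\le n\mid\mathcal F_{\sigma_1}\big)\le p+8e^{-k}+8ne^{-M}.$$

*Proof.* Condition on $\mathcal F_{\sigma_1}$ throughout. Put
$$G=\{\theta_1<\infty,\ Y_1\ge\min\{k,M\}\},\qquad g_i=\mathbb E[e^{-Z_i};\,G,\ \theta_i<\infty].$$
By (4), $g_1\le4e^{-k}+4e^{-M}$. For $i\ge2$, (3) and (4) give
$$g_i\le4\big((p+e^{-k})g_{i-1}+e^{-M}\big)\le\tfrac12g_{i-1}+4e^{-M}.$$
Hence $g_i\le2^{3-i}e^{-k}+8e^{-M}$. By Markov's inequality, the probability in question is at most $p+\sum_{i\le n}g_i$. ∎

Together, Lemmas 2 and 3 show that a pocket can hold the picker forever.

**Proposition 1 (Confinement).** *Consider a pocket and $f$-spread single-item orders with $s>0$. Let $0<4\delta\le x\le\eta$, and suppose that*
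$$q:=\frac{5(x/\delta)^2}{\min\{1,\lambda f\delta s\}}\exp\Big(-\frac{\lambda f(x-3\delta)^2}{2}\Big)\le\frac18. \tag{5}$$

*(a) Suppose that, at a stopping time, the pocket is guarded and the picker is in it at height at most $\delta$. With conditional probability at least $1-q$, she stays in the pocket below height $x$ forever.*

*(b) Almost surely, she either eventually stays out of $[0,\delta/2]$, or eventually stays in the pocket below height $x$.*

*Proof.* By independent thinning, we *tag* some orders on arrival, so that the tagged orders form a Poisson process of intensity $\lambda f$ per unit of length and time. Put
$$y=x-\delta,\qquad \nu=\lambda f\delta,\qquad \gamma=\tfrac12\min\{1,\nu s\},$$
$$\Lambda=\tfrac12\lambda f(x-3\delta)^2,\qquad k=2\Lambda,\qquad T=\frac{2k}{\gamma\nu}.$$
The proof of (a) has three steps.

*First, we define the cycles.* Let $\sigma_1$ be the given stopping time. Let $\theta_i$ be the first time after $\sigma_i$ at which the picker reaches height $y$. Let $\sigma_{i+1}$ be the next time she is at height at most $\delta$. We stop the construction if she reaches $x$, and set all later stopping times to infinity. By Lemma 2, she cannot leave the pocket before then. Also, $\theta_i-\sigma_i\ge y-\delta\ge2\delta$.

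*Mark* each tagged order that arrives in $(y,x)$ during a period $[\sigma_i,\theta_i)$. Remove its mark when the picker first reaches its location. Marked locations are a.s. distinct and lie above her.

Let $Y_i$ be $\gamma$ times the number of marks at $\theta_i$, and let $B_i$ be $\gamma$ times the number removed in cycle $i$. If she reaches $x$ in cycle $i$, then $Z_i=0$.

*Second, we bound what one cycle removes.* Let $E$ be the time from $\theta_i$ to the next tagged arrival in $[0,\delta]$. Given $\mathcal F_{\theta_i}$, it is exponential with rate $\nu$. By Lemma 2, the picker does not move up between that arrival and $\sigma_{i+1}$. So all marks removed in the cycle are removed by time $\theta_i+E$.

Again by Lemma 2, she must pick a marked order before moving above it. Successive removals are therefore at least $s$ apart, and $B_i\le\gamma(1+E/s)$. Since $\gamma\le1/2$ and $\gamma/s\le\nu/2$,
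$$\mathbb E[e^{B_i}\mid\mathcal F_{\theta_i}]\le2e^{1/2}<4.$$

*Third, we bound what one cycle adds.* Suppose that $\theta_i\le\sigma_i+T$. An order arriving at height $z<y$ during $(\theta_i-(y-z),\theta_i)$ cannot be picked before $\theta_i$. It would prevent her from moving up to $y$, so there is no such order.

Choose $t=\sigma_i+j\delta\in(\theta_i-\delta,\theta_i]$, where $j$ is an integer with $1\le j\le T/\delta$. The space–time triangle
$$\{(z,\tau):\ \delta\le z\le y-\delta,\quad t-(y-\delta-z)<\tau<t\}$$
then contains no arrival. It lies after $\sigma_i$ and has area $(x-3\delta)^2/2$. A union bound over $j$ gives
$$\mathbb P(\theta_i\le\sigma_i+T\mid\mathcal F_{\sigma_i})\le(T/\delta)e^{-\Lambda}.$$

If instead $\theta_i>\sigma_i+T$, all tagged arrivals in $(y,x)$ during $(\sigma_i,\sigma_i+T]$ are marked. The number of these arrivals is Poisson with mean $2k/\gamma$. By (2), it is below $k/\gamma$ with probability at most $e^{-k/(4\gamma)}\le e^{-\Lambda}$.

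Thus (3) holds with $M=\infty$ and $p=(T/\delta+1)e^{-\Lambda}$. We have $T/\delta\le4(x/\delta)^2/\min\{1,\nu s\}$ and $x/\delta\ge4$, so $p+8e^{-k}\le q$. Lemma 3 with $n\to\infty$ proves (a).

For (b), let $\tau_j$ be the first time after $j$ at which the picker is in $[0,\delta/2]$. During the next $\delta/2$ time units, she stays in the pocket at height at most $\delta$. With a fixed probability $\pi>0$, every guard cell receives an order in this period.

Let $D$ be the event of eventual confinement below $x$. By (a), $\mathbb P(D\mid\mathcal F_{\tau_j})\ge7\pi/8$ on $\{\tau_j<\infty\}$. By Lévy's zero–one law, $D$ occurs a.s. on the event that all $\tau_j$ are finite. ∎

### 3.2 Stable rates of *Reopt*

For single-item orders, Lemma 1 gives an online policy that is asymptotically optimal at every rate $\lambda\le1/s$. We show that *Reopt* falls short of this by an exponential margin.

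#### 3.2.1 Case of a general layout

**Theorem 1.** *Fix a warehouse and $f>0$. There are constants $C_1,C_2,\alpha,s_0>0$ such that the following holds for all $f$-spread single-item orders, all $0<s<s_0$ and every tie-breaking rule.*

*(i) If $\lambda\le C_1\ln(1/s)$, then Reopt is stable and $\Gamma_n\to1$ a.s.*

*(ii) If $\lambda\ge C_2\ln(1/s)$, then a.s. an aisle segment of probability at least $\alpha$ is abandoned. Hence $\liminf Q_n/n\ge\alpha$ a.s. If also $\rho\le1$, then $\liminf\Gamma_n\ge1+\alpha\rho$ a.s.*

*Proof.* (i) Let $V_j$ be the remaining picking time just after arrival $j$, and let $X_j=R_j-R_{j-1}$. Between two arrivals, the picker walks at most $u$. Therefore
$$V_j\le\max\{V_{j-1}-(X_j-u)^+,0\}+s,$$
and by iteration
$$V_n\le s+\max_{1\le i\le n}\sum_{j=i+1}^n\big(s-(X_j-u)^+\big).$$
The summands are i.i.d. with mean $s-e^{-\lambda u}/\lambda$. This is negative for $C_1=1/(2u)$ and small $s$. The strong law gives $V_n/n\to0$, and we have $Q_n\le V_n/s+1$. Now apply (1).

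(ii) Choose a pocket, and put $x=\eta$, $\delta=\eta/4$ and $C_2=64/(f\eta^2)$. The exponential in (5) is at most $s^2$, so $q\le80s\le1/8$ for small $s$. By Proposition 1(b), a.s. one of the segments $[0,\eta/8]$ and $(\eta,2\eta)$ is abandoned. Take $\alpha=f\eta/8$, and apply the strong law and Lemma 1. ∎

For single-item orders, *Reopt* is REPLAN for the online traveling salesman problem with service times. In the *homing* version of that problem, every plan must end at the depot.

**Corollary 1.** *Fix a finite connected network with positive edge lengths and a vertex $v$ of degree one. Suppose that the request distribution is $f$-spread on the edge at $v$, and arbitrary elsewhere. Then both parts of Theorem 1 hold, with edges in place of aisles. They also hold in the homing version if the depot is not $v$.*

*Proof.* Take $u$ to be twice the total edge length. Use a dead-end pocket at $v$, with $\ell$ at most half the length of its edge. In the homing version, also take $\ell$ at most the distance from $v$ to the depot. Electronic Companion A proves Lemma 2 for both versions. Proposition 1 and Theorem 1 use the spread condition only on this edge, so their proofs apply unchanged. ∎

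#### 3.2.2 Case of a single aisle

In one aisle, the empty triangle in Proposition 1 gives the correct exponent.

**Theorem 2.** *Let $a=1$, let single-item orders be uniformly distributed, and let $\varepsilon>0$. For all sufficiently small $s>0$ and every tie-breaking rule:*

*(i) if $\lambda W\le(8-\varepsilon)\ln(W/s)$, then Reopt is stable and $\Gamma_n\to1$ a.s.;*

*(ii) if $\lambda W\ge(8+\varepsilon)\ln(W/s)$, then $\liminf Q_n/n>0$ a.s.*

*Proof.* Rescale length and time so that $W=1$. Part (i) is proved in Electronic Companion B.

For (ii), choose $\delta\le1/10$ with $(8+\varepsilon)(\frac12-4\delta)^2/2>1$. Use the dead-end pocket with $\ell=1-\delta$ and $x=\eta=\frac12-\delta$. Then $q\to0$ as $s\to0$, uniformly over the stated rates. By Proposition 1(b), a.s. $[0,\delta/2]$ or $[\frac12,1]$ is abandoned. ∎

### 3.3 Performance of *Reopt* at a fixed load

We now fix $\rho$, set $s=\rho/\lambda$ and let $\lambda$ be large. The total picking work per unit of time stays the same, but it comes in many small orders.

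#### 3.3.1 Case of continuously distributed locations

**Theorem 3.** *Fix a warehouse and $\rho\in(0,1)$. Let single-item orders be uniform on the aisles, and put*
$$x_\lambda=\sqrt{32aW\ln\lambda/\lambda}.$$
*For all sufficiently large $\lambda$ and every tie-breaking rule:*

*(i) If the depot is a corner, then with probability $1-O(\lambda^{-1/2})$ the picker stays within distance $x_\lambda$ of it forever.*

*(ii) If $a=1$, then for any depot she a.s. eventually stays within distance $x_\lambda$ of one end of the aisle.*

*Almost surely on these events,*
$$1+\rho\Big(1-\frac{x_\lambda}{aW}\Big)\le\liminf_{n\to\infty}\Gamma_n\le\limsup_{n\to\infty}\Gamma_n\le1+\rho. \tag{6}$$

*Proof.* Take $f=1/(aW)$, $x=x_\lambda$ and $\delta=x/4$. The exponential in (5) equals $1/\lambda$, and $\lambda f\delta s=\rho f\delta$. Hence $q=O(\lambda^{-1/2})$.

(i) Until time $\delta$, the picker is within distance $\delta$ of the depot. By then every guard cell has received an order, except with probability $e^{-\Omega(\lambda\delta)}$. Apply Proposition 1(a) at time $\delta$.

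(ii) Apply Proposition 1(b) at both ends. It remains to exclude the event that she eventually avoids both $[0,\delta/2]$ and $[W-\delta/2,W]$.

On that event, she is eventually never idle and always lies between the lowest and the highest pending location. These two locations then change only when a more extreme order arrives, and they converge to $0$ and $W$. By the strong law, they change $o(t)$ times up to time $t$.

Every optimal plan goes straight to a nearest one of the two. Once she has moved toward it, it is strictly nearer. So between two changes she moves in one direction and walks at most $W$. Her walking time up to $t$ is therefore $o(t)$, and her picking time is at most $\rho t+o(t)$. Since $\rho<1$, this contradicts her never being idle.

Finally, (6) follows from Lemma 1 and (1). ∎

#### 3.3.2 Case of finitely many locations

With finitely many locations, only boundedly many of them can block the picker. The parameter $M$ in Lemma 3 accounts for this.

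**Theorem 4.** *Fix a warehouse with a corner depot, $\rho\in(0,1]$ and $\varepsilon\in(0,1)$. Let single-item orders be uniform on the $am$ aisle points at heights $(j-\frac12)W/m$, $j=1,\dots,m$. There are $\kappa,\lambda_0,m_0>0$ such that, for $\lambda\ge\lambda_0$, $m\ge m_0$ and every tie-breaking rule, the following holds with probability at least $1-\varepsilon$. The picker stays within distance $\varepsilon$ of the depot until time $e^{\kappa m}$, and*
$$\Gamma_n\ge1+\rho-\varepsilon\qquad\text{for all }n_0\le n\le e^{\kappa m}.$$
*Here $n_0$ may depend on $\lambda$, but not on $m$.*

*Proof.* Choose $\delta$ with $4\delta\le\min\{\eta,\varepsilon\}$, so small that $[0,4\delta]$ has probability at most $\varepsilon/4$ for all large $m$. For large $m$, each of $[0,\delta]$ and $(3\delta,4\delta)$ contains at least $m'=\delta m/(2W)$ locations. Each therefore receives orders at rate at least $\nu=\lambda\delta/(2aW)$. The number $\gamma=\nu s/2\le1/2$ depends on neither $\lambda$ nor $m$.

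For large $\lambda$ and $m$, the pocket is guarded at time $\sigma_1=\delta$, except with probability $\varepsilon/4$. Define cycles as in Proposition 1, with $y=3\delta$ and $x=4\delta$. This time, mark a *location* in $(y,x)$ when an order arrives there during $[\sigma_i,\theta_i)$, and remove the mark when the picker reaches it. Each mark again has weight $\gamma$, and the proof of (4) is unchanged.

For (3), put $M=\gamma m'/2$ and $T=4k/(\gamma\nu)$, with $k$ chosen below. If $\theta_i\le\sigma_i+T$, no order arrives in $[0,\delta]$ during $(\theta_i-2\delta,\theta_i)$. This period contains an interval $(\sigma_i+(j-1)\delta,\sigma_i+j\delta)$ with $1\le j\le T/\delta$. So this case has probability at most $(T/\delta)e^{-\nu\delta}$.

During $[\sigma_i,\theta_i)$, new marks appear at rate at least $\nu/2$ as long as fewer than $m'/2$ locations are marked. By (2), condition (3) therefore holds with
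$$p=(T/\delta)e^{-\nu\delta}+e^{-k/2}.$$

Choose first $k$ and then $\lambda_0$ so large that $p+8e^{-k}\le\min\{1/8,\varepsilon/4\}$. Define $\kappa$ by $M=2\kappa m$. At most $e^{\kappa m}/\delta$ of the times $\theta_i$ occur by time $e^{\kappa m}$. By Lemma 3, she reaches $x$ by then with probability at most $\varepsilon/4+8e^{-\kappa m}/\delta$. This is at most $\varepsilon/2$ for large $m$.

For a suitable $n_0$, except with probability $\varepsilon/4$, all $n\ge n_0$ satisfy the following:

- $R_n\le n$;
- at least $(1-\varepsilon/2)n$ of the first $n$ orders lie outside $[0,x]$;
- $\lambda R_n/n$ and $CIOPT(I(n))/R_n$ are within $\varepsilon/10$ of one.

This $n_0$ is uniform in $m$. Indeed, the second item follows from Hoeffding's inequality, and the bound on $CIOPT$ in Lemma 1 involves only $s$, $u$ and the arrival times. For $n_0\le n\le e^{\kappa m}$ we obtain $Reopt(I(n))\ge R_n+(1-\varepsilon/2)ns$, which gives the claim. ∎

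### 3.4 Performance of *Reopt* with zero picking times

If $s=0$, single items cannot delay the picker. We instead build a barrier from two-item orders, which make her cross a short interval many times. Infinitely many barriers are placed in a row, and each one delays her long enough for the next to fill.

**Theorem 5.** *Let $s=0$. Fix a warehouse with a corner depot, a capacity $c\ge1$, a load $\rho\in(0,1]$ and $\varepsilon\in(0,1)$. There are a rate $\lambda$ and a distribution of one- and two-item orders on countably many locations, with load $\rho$, such that for every tie-breaking rule*
$$\mathbb P\Big(\liminf_{n\to\infty}\frac{Q_n}{n}\ge1-\varepsilon\ \text{ and }\ \liminf_{n\to\infty}\Gamma_n\ge1+\rho-\varepsilon\Big)\ge1-\varepsilon.$$

For $\rho=1$, this matches the worst-case bound $Reopt(I)\le2\,CIOPT(I)+u$, which holds for every instance with $s=0$ (Lorenz et al., 2024a, Proposition 2).

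All items will lie in the aisle of the depot. We rescale it to $[0,1]$, with the depot at $0$. The picker never leaves this aisle, since projecting onto it shortens any walk that does.

Let $\delta=1/16$. We use pairwise disjoint closed intervals, called *gates*, of total length at most $1/8$. The *top gate* has upper endpoint $1$, and all others lie in $(3\delta,4\delta)$. An order is either a *lure*, which is one item at $\delta$, or consists of the two endpoints of a gate.

A gate $g$ with $n_g$ waiting orders requires $\lceil n_g/c\rceil$ crossings. A single ascent of the aisle can work off each gate by walking back and forth, with at most one extra crossing per gate. So the hypothesis of Lemma 1 holds.

**Lemma 4 (Retreat rule for gates).** *Suppose that an order of the top gate is waiting and that the picker is at a point $x\in(\delta,4\delta)$ outside all gates. Suppose also that no open order has an item above $x$. If some item is pending below $x$, she does not move up.*

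*Proof.* See Electronic Companion C. ∎

*Proof of Theorem 5.* Let $N\ge2$ be an integer and let $\nu$ be the rate of lures. Both are chosen below. For $j\ge0$, put
$$y_j=4\delta-2^{-j}\delta,\qquad T_j=4^{N+j}\delta.$$
For $j\ge1$ and $r=N+j$, *barrier $j$* consists of $3r$ gates of length $3^{-r}\delta$ inside $(y_{j-1},y_j)$. They fit because $3r(2/3)^r<4\le2^N$. Each of them receives orders at rate $(8c/\delta)(3/4)^r$. The barriers have finite total rate, and their total load is
$$\rho'=\sum_{r>N}24r\,4^{-r}.$$

Define
$$p_0=4^Ne^{-\nu\delta},\qquad p_j=p_{j-1}+3r\,e^{-c3^r/4}+8(1+4^r)e^{-3r}\quad(r=N+j).$$
Choose first $N$ and then $\nu$ so large that
$$\rho'<\min\{\rho,\varepsilon\},\qquad \nu\delta\ge2c+6,\qquad \sup_jp_j\le\min\{1/8,\varepsilon/2\}.$$

Give the top gate rate $\lambda^*$ and length $c(\rho-\rho')/\lambda^*$. The total load is then $\rho$. Take $\lambda^*$ so large that this length is at most $\delta$, that $e^{-\lambda^*\delta}\le\varepsilon/2$, and that $\lambda^*\ge(1-\varepsilon)\lambda$.

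Say that the picker is *home* if she is at height at most $\delta$ and no order is open.

**Claim.** *If, at a stopping time, she is home and a top order is waiting, then she reaches $y_j$ within time $T_j$ with conditional probability at most $p_j$.*

For $j=0$, no order is open before she reaches $y_0=3\delta$. Getting there takes at least $2\delta$. By Lemma 4, no lure arrives in the last $2\delta$ time units before she does. Hence one of the $4^N$ consecutive intervals of length $\delta$ after the stopping time contains no lure arrival. This has probability at most $p_0$.

Now let $j\ge1$ and $r=N+j$, and assume the claim for $j-1$. Let $\sigma_1$ be the given stopping time. Let $\theta_i$ be her first visit to $y_{j-1}$ after $\sigma_i$, and let $\sigma_{i+1}$ be the next time she is home. Stop if she reaches $y_j$.

If every gate of barrier $j$ has at least $c3^r$ waiting orders at time $\theta_i$, mark all its gates. Otherwise keep the existing marks. A gate loses its mark when she reaches its lower endpoint. Let $Y_i$ be the number of marks at $\theta_i$, and let $B_i$ be the number removed in cycle $i$. We apply Lemma 3 with $k=M=3r$.

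*Condition (3).* By induction, $\theta_i\le\sigma_i+T_{j-1}$ has conditional probability at most $p_{j-1}$. In a period of length $T_{j-1}$, each gate receives a Poisson number of orders with mean $2c3^r$. By (2), condition (3) holds with
$$p=p_{j-1}+3r\,e^{-c3^r/4}.$$

*Condition (4).* Let $t_1<t_2<\cdots$ be the times at which marks are removed in cycle $i$. When she approaches a marked gate, she has not visited it or any higher point since she was last home. So no open order lies there or above. By Lemma 4, all lower items that arrived earlier have been picked when she reaches it. This has two consequences:

- She works off the gate reached at $t_l$ before $t_{l+1}$. This takes at least $3^r$ crossings, so $t_{l+1}-t_l\ge\delta$.
- All lures that arrive before $t_l$ are picked by $t_l$.

However, she can pick only few lures during $[\theta_i,t_l]$. She is not home in this period, so at every visit to $\delta$ she carries an open order of some gate. Such a visit belongs to an excursion below $3\delta$ lasting at least $4\delta$. The batch cannot be closed during the excursion, so she picks at most $c$ lures in it. Thus she picks at most $c(t_l-\theta_i)/(4\delta)$ lures in total.

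Suppose that $B_i\ge l+1$ for some $l\ge1$, and let $h=\lfloor(t_{l+1}-\theta_i)/\delta\rfloor\ge l$. Then at most $ch$ lures arrive in $(\theta_i,\theta_i+h\delta)$. For fixed $h$, Markov's inequality bounds the probability of this by
$$e^{ch}\,\mathbb E\big[e^{-\mathrm{Poisson}(\nu h\delta)}\big]\le e^{ch-\nu h\delta/2}\le e^{-3h}.$$
Summing over $h\ge l$ gives $\mathbb P(B_i\ge l+1\mid\mathcal F_{\theta_i})\le2e^{-3l}$. Therefore
$$\mathbb E[e^{B_i}\mid\mathcal F_{\theta_i}]\le e+\sum_{l\ge1}2e^{1-2l}<4.$$

At most $4^r$ of the times $\theta_i$ occur by $\sigma_1+T_j$. Reaching $y_j$ removes all marks. Lemma 3 now gives the bound $p_j$, which proves the claim.

At time $\delta$ the picker is home, and a top order is waiting except with probability $\varepsilon/2$. We have $y_j<4\delta$ and $T_j\to\infty$. So the claim shows that she then ever reaches $4\delta$ with probability at most $\sup_jp_j\le\varepsilon/2$. Hence, with probability at least $1-\varepsilon$, no top order is ever started. These orders make up a fraction at least $1-\varepsilon$ of the arrivals and carry load $\rho-\rho'$. The strong law and Lemma 1 finish the proof. ∎

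## 4 Conclusion

This paper examines whether *Reopt* can sustain a Poisson stream of orders in a warehouse with robotic carts. For single-item orders spread over the aisles, it loses stability at rates that are only logarithmic in the picker's capacity. Random orders can bring its ratio to the optimum arbitrarily close to the worst-case value 2, with or without picking times.

Because the results hold for exact optimization and every tie-breaking rule, a better solver cannot prevent the loss. Forecasts are not needed to prevent it either. The policy of Lemma 1 is asymptotically optimal in all our settings with $\rho\le1$, and it simply finishes one wave of orders before it considers the next.

The bounds are asymptotic. They describe long runs in which many orders arrive during one passage through the warehouse. They are therefore consistent with the good performance that Lorenz et al. (2024a) observed on instances with at most 15 orders.

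Our arguments do not cover pushcarts of finite capacity, where the picker must return to the depot after each batch. They also leave open orders with several independently placed items, and demand spread over a convex planar region. A further question is which networks, beyond warehouses and those with a dead end, can confine a reoptimizing server.

# Electronic Companion

## A Proof of Lemma 2

Let $x$ be the picker's height. Let $z$ be the minimum of $x$ and the heights of the orders pending in the pocket. We show that every optimal walk goes straight down to $z$, then straight up out of the pocket, and never returns to $[0,\eta]$. Both assertions of the lemma follow from this.

**The case of a dead end.** Since the pocket is guarded, any feasible walk reaches $\ell$. Replace its part up to the first visit to $\ell$ by $x\to z\to\ell$, and delete all later parts inside $[0,\ell)$. The new walk is feasible. This is also true in the homing version, where the depot lies outside $[0,\ell)$.

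If the original walk visits $z$ before $\ell$, neither change lengthens it. The new walk is then strictly shorter unless the original already has the asserted form.

Otherwise, the replacement adds at most $2(x-z)$, and the deletion saves at least $\ell-z$. Since $2x<\ell$ and $z\ge0$, the original walk was not optimal.

**The case of a corner.** Number the aisles starting from the corner, and let $\Delta=L/(a-1)\ge10\eta$. Walking to the corner and then through all aisles in an S-shape shows that an optimal walk has length at most $aW+L+\eta$.

The cross-aisles cut the aisles into $a(b-1)$ pieces. The walk is connected and is not contained in one piece. So the unvisited part of each piece is an interval, possibly empty. This interval contains no pending order, so at most length $\omega$ of it lies outside the pocket. The walk therefore covers aisle length at least $aW-2\eta$.

The walk also visits both outer aisles, so it travels at least $L$ horizontally. Consequently, it travels at most $L+3\eta$ horizontally and repeats at most $3\eta$ of aisle length.

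If the walk visited aisle 1 after aisle 2, it would travel at least $L+\Delta-\eta>L+3\eta$ horizontally. So all its visits to aisle 1 precede its first visit to aisle 2. Until then, it moves in a tree formed by aisle 1 and the adjoining stubs of the cross-aisles.

Let $z'\ge W-\eta$ be the highest pending location in aisle 1. A return to $[0,\eta]$ after visiting $z'$ would repeat aisle length at least $W-2\eta>3\eta$. So there is no such return, and the walk visits $z$ before $z'$.

In the tree, $x\to z\to z'$ is the unique shortest walk from $x$ to $z'$ through $z$. It passes every pending order of aisle 1. Hence every optimal walk begins with it. ∎

## B Proof of Theorem 2(i)

Let $W=1$, and choose $\delta\le1/20$ with $(8-\varepsilon)(\frac18+13\delta)<1$. By Theorem 1(i), we may assume that $\lambda\ge C_1\ln(1/s)$. For small $s$, a given segment of length $\delta$ then receives an order within time $\delta$ with probability at least $1/2$. Put
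$$T=9e^{\lambda/8},\qquad \pi=\tfrac1{16}e^{-13\delta\lambda}.$$

**Claim.** *If the remaining picking time is at least $\delta$, then with conditional probability at least $\pi$ the picker spends at least $\delta$ of the next $T$ time units picking.*

Call it a *success* when her accumulated picking time reaches $\delta$. Before success she is never idle, and picking delays her by less than $\delta$ in total. In each of the following four steps, we bound from below the conditional probability of either success or the stated outcome.

*Step 1: entering a guarded pocket.* With probability $e^{-9\delta\lambda}$, no order arrives for time $9\delta$. She then walks at least $8\delta$ with at most one reversal. So at some moment she is at distance at least $2\delta$ from the midpoint. Consider the first such moment, and assume by symmetry that she is below the midpoint.

With probability at least $1/2$, an order arrives in $[1-\delta,1]$ within the next $\delta$ time units. She is then in the guarded pocket $[0,\frac12-\delta]$, with $\ell=1-\delta$.

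*Step 2: clearing the pocket.* We wait until she is at $\frac12-\delta$ with nothing pending below her. By Lemma 2, she cannot leave the pocket earlier.

Within time $\frac12+\delta$, she is at some height $z$ with nothing pending below. Measure time $t$ from that moment. Suppose that no order arrives in the region
$$\{(z',t):\ 0<t\le\tfrac12-z,\quad 0\le z'\le z+t\}.$$
Then she does not turn back before she reaches $\frac12-\delta$, which takes at most $\frac12-z$. The region has area $(\frac14-z^2)/2\le\frac18$.

So one attempt takes at most 2 time units and works with probability at least $e^{-\lambda/8}$. One of $\lceil e^{\lambda/8}\rceil$ successive attempts works with probability at least $1/2$.

*Step 3: crossing the midpoint.* With probability $e^{-4\delta\lambda}$, no order arrives for time $4\delta$. She then continues to $\frac12+2\delta$, leaving nothing pending below. From the moment she gets there, an order arrives in $[0,\delta]$ within time $\delta$ with probability at least $1/2$. She is then in the guarded pocket $[\frac12+\delta,1]$ at the other end.

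*Step 4: clearing the other pocket.* By Step 2 reflected, with probability at least $1/2$ she reaches $\frac12+\delta$ with nothing pending above her.

After Steps 3 and 4, all orders that were unfinished at the start have been picked, so success has occurred. The steps take at most $15\delta+4\lceil e^{\lambda/8}\rceil\le T$, and the product of their probabilities is at least $\pi$. This proves the claim.

Now let $V_j$ be the remaining picking time at time $jT$, and let $N_j$ count the arrivals in $(jT,(j+1)T]$. Let $\xi_j=1$ if $V_j<\delta$ or success occurs in this period, and let $\xi_j=0$ otherwise. By the claim,
$$\mathbb E[sN_j-\delta\xi_j\mid\mathcal F_{jT}]\le s\lambda T-\delta\pi.$$
By the choice of $\delta$, the right-hand side is negative for small $s$, uniformly over $\lambda\le(8-\varepsilon)\ln(1/s)$.

Let $i<j$ be the last index with $V_i<\delta$. It exists because $V_0=0$. Then
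$$V_j\le2\delta+\sum_{l=i}^{j-1}(sN_l-\delta\xi_l)\le2\delta+2\max_{l\le j}|S_l|,$$
where $S$ is the martingale obtained by subtracting from each summand its conditional mean. Its increments have bounded second moments, so $S_j/j\to0$ a.s. Thus $V_j/j\to0$ a.s.

During period $j$, the remaining picking time is at most $V_j+sN_j=o(j)$. Hence $Q_n/n\to0$ a.s., and (1) gives $\Gamma_n\to1$ a.s. ∎

## C Proof of Lemma 4

Suppose that an item is pending below $x$ and that an optimal plan starts by moving up. Since $x$ lies in no gate, every order lies entirely on one side of $x$.

Let $P^-$ be obtained from the plan by erasing its parts above $x$, and let $P^+$ be obtained by erasing its parts below $x$. Both start at $x$. With the batches restricted accordingly, $P^-$ is a feasible plan for the orders below $x$, and it completes the current batch. No order above $x$ is open, so $P^+$ is a feasible plan for those orders starting with an empty cart.

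**The plan ends above $x$.** Then $P^-$ ends at $x$, and $P^-$ followed by $P^+$ is a feasible plan of the same length. The original plan starts upward, later goes below $x$, and ends above $x$. So $P^+$ returns to $x$ and turns upward again. No item is pending in a small neighborhood of $x$, so this turn can be shortened. This contradicts optimality.

**The plan ends below $x$.** Then $P^+$ is a closed walk that reaches $1$. Let $D$ be the length of the part of $[x,1]$ outside the gates, so that $D\ge\frac34-\frac18=\frac58$. Put
$$G=\sum_{g\subset(x,1]}|g|\,\lceil n_g/c\rceil,$$
where $n_g$ is the number of waiting orders of gate $g$ and $|g|$ is its length. Each batch containing an order of $g$ crosses $g$. Hence $P^+$ has length at least $2D+G$.

Instead, follow $P^-$, walk back to $x$, and work off the gates in a single ascent. The return takes at most $\frac14$, and the ascent at most $D+G+\frac18$. This saves at least $D-\frac38>0$, again contradicting optimality.

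An optimal plan ends with a pick, so it cannot end at $x$. The two cases are therefore exhaustive. ∎
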